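\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\Haus}{\operatorname{Haus}}
\newcommand{\Hf}{$(\mathsf{H}^{f})$}
\newcommand{\HF}{$(\mathsf{H}^{F})$}
\newcommand{\Hosl}{$(\mathsf{H}_{\mathrm{osl}})$}
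\newcommand{\HC}{$(\mathsf{H}^{C})$}
\newcommand{\Hcomp}{$(\mathsf{H}_{\mathrm{comp}})$}
\newcommand{\Hsw}{$(\mathsf{H}_{\mathrm{sw}})$}

\title{Velocity estimates in Filippov's theorem for one-sided Lipschitz Volterra sweeping processes with finitely many switching directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filippov's theorem for Lipschitz differential inclusions estimates both states and velocities. Its one-sided Lipschitz version for Volterra sweeping processes, due to Jourani, Narv\'aez and Vilches, estimates only states. We keep their assumptions and prove a linear estimate in $W^{1,1}$ when, locally and in suitable coordinates, the jumps of the perturbation and the normals to the constraint are generated by finitely many directions. This covers one-sided Lipschitz maps that are Lipschitz off finitely many hyperplanes, with polyhedral constraints of fixed normals, and, in finite dimension, transversally intersecting smooth switching and constraint surfaces. Inner perturbations of bounded variation are allowed when the switching directions are transversal to the constraint normals. Counterexamples show that these restrictions cannot simply be dropped. With no additional assumption, we also obtain a state estimate that stays linear in the outer perturbation when an inner one is present, and that is attained in an example. We deduce Lipschitz dependence of solution sets in $W^{1,1}$ and exact penalization for velocity-dependent costs under the finite-direction condition.
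\end{abstract}

\section{Introduction}
Let $\H$ be a separable Hilbert space and $I=[0,T]$. We study the Volterra sweeping process
\begin{equation}\label{P}
\dot x(t)\in -N_{C(t)}(x(t))+f_1(t,x(t))+\int_0^t f_2(t,s,x(s))\,ds+F(t,x(t))\quad\text{a.e. }t\in I.
\end{equation}
The sets $C(t)$ are uniformly prox-regular, $f_1$ and $f_2$ are locally Lipschitz in the state, and the convex-valued map $F$ is one-sided Lipschitz (OSL), hence possibly discontinuous. Approximate trajectories are modelled by
\begin{equation}\label{Pp}
\dot y(t)\in -N_{C(t)}(y(t))+f_1(t,y(t))+\int_0^t f_2(t,s,y(s))\,ds+F(t,y(t)+h(t))+g(t)\B,
\end{equation}
with an \emph{inner} perturbation $h$ and an \emph{outer} perturbation $g$. We ask the following: \emph{given a solution $y$ of \eqref{Pp}, is there a solution of \eqref{P} whose velocity, and not only whose position, is close to that of $y$?}

For Lipschitz inclusions without constraint, Filippov \cite{Fil} proved that there is. Under the OSL condition, Donchev and Farkhi \cite{DF} obtained an estimate for the positions, of order $1/2$ in $h$. Baier and Farkhi \cite{BF} raised the order to $1$ for \emph{strengthened} OSL maps in $\R^n$, again for positions. Strong convergence of the velocities of discrete approximations is known under a modified OSL condition that involves continuity \cite{DFM}. The closest work to ours is that of Jourani, Narv\'aez and Vilches \cite[Theorem~6.1]{JNV}, who treat \eqref{P} under a compactness assumption. For equal initial points, they bound $\|x-y\|_\infty$ by a multiple of $(\|g\|_{L^1}+\|h\|_\infty)^{1/2}$, and by a multiple of $\|g\|_{L^1}$ when $h\equiv0$. They point out that their argument does not estimate velocities.

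Estimates in $W^{1,1}$ are known for the normal-cone term alone. See \cite{Desch} for smooth convex sets, \cite{DT,KV} for polyhedra and \cite{KMR} for smooth prox-regular sets. Piecewise constant nonexpansive fields are subgradient fields \cite{STG2}, and their trajectories are Lipschitz stable in the supremum norm \cite{STG1}. In these works the data determine the trajectory. We know of no Filippov estimate for velocities that covers a discontinuous, genuinely multivalued OSL term. Such an estimate is needed as soon as a cost depends on $\dot x$.

Our main result, Theorem~\ref{main}, provides one. Add to the assumptions of \cite{JNV} a condition \Hsw, which says that the nonsmooth part of the dynamics acts, locally, along finitely many directions. Then, for every $x_0\in C(0)$, some solution of \eqref{P} issued from $x_0$ satisfies
\[
\|x-y\|_{W^{1,1}}\le\kappa\bigl(\|x_0-y(0)\|+\|g\|_{L^1}+\|h\|_{BV}\bigr).
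\]
Here $\kappa$ is uniform for bounded initial points and perturbations. If $h\not\equiv0$, the directions of $F$ must also be transversal to those of $C$. Nothing is assumed about how trajectories meet the switching surfaces: they may slide, graze, or switch infinitely often.

The contributions are as follows.
\begin{enumerate}[label=(C\arabic*)]
\item \emph{A velocity estimate} (Theorem~\ref{main}(b)), with sufficient conditions for \Hsw\ (Proposition~\ref{cases}). For polyhedral constraints with fixed normals, these include OSL maps that are Lipschitz off finitely many hyperplanes with fixed normals, OSL maps that are Lipschitz along one family of parallel hyperplanes, and strengthened OSL maps. They also include transversal smooth surfaces in $\R^n$ and all scalar systems.
\item \emph{A sharper state estimate under exactly the assumptions of \cite{JNV}} (Theorem~\ref{main}(a)). It is of order $\|g\|_{L^1}+\|h\|_\infty^{1/2}$, and it is an equality in Example~\ref{equality}.
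\item \emph{Sharpness} (Section~\ref{sec:sharp}). No infinite set of directions admits a uniform velocity estimate. For two smooth switching surfaces, the estimate holds for all piecewise Lipschitz OSL maps if and only if the surfaces are, at each common point, transversal or locally equal.
\end{enumerate}

Three difficulties arise in (C1). First, the decrease of $\|x-y\|^2$ does not control a jump that is almost orthogonal to $x-y$. We use another norm, which decreases at a rate comparable to the size of the jump. The idea comes from polyhedral Skorokhod problems: it is the convex body of Dupuis and Ishii \cite{DI} in its dual form \cite{DR}, and our construction is modelled on those of \cite{DT,KV}. Second, the OSL condition controls only one component of one selection. We show that, for piecewise Lipschitz maps, it forces an inclusion between the sets $F(t,z)$ and $F(t,x)$ modulo a finitely generated cone. Third, this inclusion must be realized along a solution. As in \cite{DF,JNV}, we restrict $F$ to a submap, but we cut it with a thickened cone instead of a half-space.

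Sections~\ref{sec:prel} and~\ref{sec:lem} contain notation and lemmas. The assumptions are in Section~\ref{sec:hyp}, and known bounds and existence results in Section~\ref{sec:known}. The main theorem is proved in Section~\ref{sec:main}. Sections~\ref{sec:sharp} and~\ref{sec:app} deal with sharpness and applications.

\section{Mathematical Preliminaries}\label{sec:prel}
The closed unit ball is $\B$, the space $\H$ with its weak topology is $\H_w$, and $|\cdot|$ is the Euclidean norm of $\R^p$. Solutions are absolutely continuous functions. We set
\[
\|x\|_{W^{1,1}}:=\|x(0)\|+\int_0^T\|\dot x\|\,dt,\qquad \|h\|_{BV}:=\sup_I\|h\|+\var(h),
\]
where $\var$ is the total variation. Lipschitz continuity of set-valued maps refers to the Hausdorff distance $\Haus$. The map $\Sign$ is the sign function completed by $\Sign(0)=[-1,1]$.

We write $N_S(x)$ for the Clarke normal cone, which is empty if $x\notin S$. A closed set $S$ is \emph{$\rho$-prox-regular}, with $\rho\in\,]0,+\infty]$, if
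\begin{equation}\label{prox}
\ip{\zeta}{z-x}\le\frac{\|\zeta\|}{2\rho}\|z-x\|^2\qquad\text{for all }x,z\in S,\ \zeta\in N_S(x).
\end{equation}
The support function is $\sigma(S,\xi):=\sup_{v\in S}\ip{\xi}{v}$. The sum of a bounded closed convex set and a closed convex set is closed, by weak compactness. Inclusion in such a sum can therefore be tested with support functions.

A map $G\colon U\tto\H$ is \emph{OSL with constant $L\ge0$} if for all $x,z\in U$ and $f\in G(z)$ there is $v\in G(x)$ with $\ip{z-x}{f-v}\le L\|z-x\|^2$. In that case
\begin{equation}\label{oslsupp}
\sigma(G(x+s\xi),\xi)\le\sigma(G(x),\xi)+Ls\|\xi\|^2\qquad\text{if }s>0\text{ and }x,\,x+s\xi\in U.
\end{equation}

A \emph{direction set} is a finite, possibly empty, set $\A=-\A$ of nonzero vectors. We associate with it the closed convex cones
\[
K_\A(u):=\operatorname{cone}\{a\in\A\colon\ip{a}{u}\ge0\},\qquad\operatorname{cone}\emptyset:=\{0\}.
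\]
Clearly $K_\A(-u)=-K_\A(u)$, and $\ip{\theta}{u}\ge0$ for $\theta\in K_\A(u)$. Also $K_\A(u')\subset K_\A(u)$ for $u'$ near $u$, so $K_\A$ has closed graph. A \emph{polyhedron with normals in $\A$} is a finite intersection $P$ of half-spaces $\{\ip{a}{\cdot}\le\beta\}$ with $a\in\A$, the whole space being allowed. Its normal cones are generated by the active normals, so
\begin{equation}\label{poly}
N_P(q)\subset K_\A(q-q')\qquad\text{for all }q,q'\in P.
\end{equation}

\section{Preliminary Lemmas}\label{sec:lem}
The first result bounds the length of a curve driven by the cones $K_\A$. The term $\delta|\theta|$ will allow us to freeze variable coefficients.

\begin{proposition}[Length estimate]\label{length}
Let $\A\subset\R^p$ be a direction set and $0<\mu\le\Lambda$. There are $\delta,\kappa>0$ with the following property. Let $\Gamma$ be a symmetric matrix with eigenvalues in $[\mu^2,\Lambda^2]$. On an interval $[t_0,t_1]$, let $u$ be absolutely continuous, $w$ of bounded variation and $b\ge0$ integrable. Suppose that for a.e. $t$ there is $\theta(t)\in K_\A(u(t)+w(t))$ with
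\[
|\dot u(t)+\Gamma\theta(t)|\le\delta|\theta(t)|+b(t).
\]
Then $|\theta|\le\kappa(|\dot u|+b)$ a.e., and
\begin{equation}\label{eq:length}
\int_{t_0}^{t_1}|\dot u|\,dt\le\kappa\Bigl(|u(t_0)+w(t_0)|+\var(w)+\int_{t_0}^{t_1}b\,dt\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
We may take the elements of $\A$ of unit length. Let $\mathcal E$ be the family of subspaces spanned by subsets of $\A$, including $\{0\}$, and let $P_E$ be the orthogonal projection onto $E$. Choose $s\in\,]0,1]$ with $\operatorname{dist}(a,E)\ge s$ for all $E\in\mathcal E$ and $a\in\A\setminus E$.

\smallskip\noindent\textbf{Step 1 (an adapted norm).} Put $c_0:=0$, $c_{j+1}:=(2c_j+1)/s$ and $\varrho:=c_{p+1}$, so that $1\le\varrho\le(3/s)^{p+1}$. Define
\[
V(z):=\max_{E\in\mathcal E}\bigl(|z-P_Ez|^2+c_{\dim E}^2\bigr),\qquad \mathcal{O}:=\{V\le\varrho^2\},\qquad \mathcal N(q):=\sigma(\mathcal O,q).
\]
The set $\mathcal O\subset\varrho\B$ is compact and convex, and $V(0)<\varrho^2$. Thus $\mathcal N$ is nonnegative and $\varrho$-Lipschitz.

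Let $E$, of dimension $j$, attain the maximum at $z$. Comparison with $\{0\}$ gives $|P_Ez|\le c_j$. For $a\in\A\setminus E$, comparison with $E+\R a$ gives
\[
\ip{z-P_Ez}{a}^2\ge\operatorname{dist}(a,E)^2(c_{j+1}^2-c_j^2)\ge(2c_j+1)^2-c_j^2\ge(c_j+1)^2.
\]
For $a\in E$ the inner product vanishes. Hence, for every maximizing $E$ and every $a\in\A$,
\begin{equation}\label{sign}
\ip{z-P_Ez}{a}>0\ \Longrightarrow\ \ip{z}{a}\ge1.
\end{equation}
The set $\partial V(z)$ is the convex hull of the vectors $2(z-P_Ez)$ with $E$ maximizing. If $\ip{z}{a}=0$, then \eqref{sign}, applied to $\pm a$, shows that $\partial V(z)$ is orthogonal to $a$. So $z$ minimizes $V$ on the line $z+\R a$. It follows that $\mathcal O$ is invariant under the orthogonal projection onto $a^\perp$.

For $q\in\R^p$, let $z(q)$ be the maximizer of $\ip{\cdot}{q}$ over $\mathcal O$ of least norm. We claim that, for $a\in\A$,
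\begin{equation}\label{zq}
\ip{a}{q}=0\ \Longrightarrow\ \ip{z(q)}{a}=0,\qquad\qquad \ip{a}{q}>0\ \Longrightarrow\ \ip{z(q)}{a}\ge1.
\end{equation}
In the first case, the projection of $z(q)$ onto $a^\perp$ is also a maximizer, so it equals $z(q)$. In the second case, $q$ is a nonzero normal to $\mathcal O$ at $z(q)$. By Slater's condition, $q\in\R_+\partial V(z(q))$. Thus $\ip{z(q)-P_Ez(q)}{a}>0$ for some maximizing $E$, and \eqref{sign} applies.

\smallskip\noindent\textbf{Step 2 (the case $\Gamma=\mathrm{Id}$, $\delta=0$).} Let $q:=u+w$. At a.e. $t\in\,]t_0,t_1[$ the functions $u$, $w$ and $\mathcal N\circ q$ are differentiable. Moreover, for a.e. $t$, the vector $\dot q(t)$ is orthogonal to
\[
Z:=\operatorname{span}\{a\in\A\colon\ip{a}{q(t)}=0\},
\]
because each function $\ip{a}{q(\cdot)}$ has at most countably many isolated zeros. Fix such a $t$ and let $z:=z(q(t))$. The function $\mathcal N(q(\cdot))-\ip{z}{q(\cdot)}$ has a minimum at $t$, so $(\mathcal N\circ q)'(t)=\ip{z}{\dot q(t)}$.

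Write $\dot q=-\theta_0-\theta_1+r$, where $\theta_0\in Z$, $|r|\le b+|\dot w|$, and $\theta_1$ is a nonnegative combination of those $a\in\A$ with $\ip{a}{q}>0$. Projection onto $Z^\perp$ gives $|\dot q|\le|\theta_1|+|r|$. By \eqref{zq}, $\ip{z}{\theta_0}=0$ and $\ip{z}{\theta_1}\ge|\theta_1|$. Therefore
\[
|\dot q|\le-(\mathcal N\circ q)'+(\varrho+1)(b+|\dot w|)\qquad\text{a.e.}
\]
The function $t\mapsto\mathcal N(q(t))-\varrho\var(w;[t_0,t])-\varrho\int_{t_0}^t|\dot u|$ is nonincreasing, so the integral of its derivative is at least its increment. This gives $-\int(\mathcal N\circ q)'\le\varrho|q(t_0)|+\varrho\var(w)$. Since $\int|\dot w|\le\var(w)$, we obtain \eqref{eq:length} with the constant $4\varrho$.

\smallskip\noindent\textbf{Step 3 (the general case).} If $\delta\le\mu^2/2$, then $\mu^2|\theta|\le|\dot u|+\delta|\theta|+b$ yields $|\theta|\le2\mu^{-2}(|\dot u|+b)$. Apply Step~2 to $\Gamma^{-1/2}u$, $\Gamma^{-1/2}w$, $\Gamma^{1/2}\theta$ and the direction set $\Gamma^{1/2}\A$. After normalization, this set admits $s\mu/\Lambda$ in place of $s$. Hence, with $\kappa_0\ge1$ independent of $\Gamma$ and $\delta$,
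\[
\int|\dot u|\le\kappa_0\Bigl(|u(t_0)+w(t_0)|+\var(w)+2\int b+2\delta\mu^{-2}\int|\dot u|\Bigr).
\]
It remains to take $\delta:=\mu^2/(4\kappa_0)$.
\end{proof}

The next lemma adds a memory term and a source term to a classical quadratic Gr\"onwall inequality \cite[Lemme~A.5]{Brezis}.

\begin{lemma}\label{gronwall}
Let $\psi\ge0$ be continuous on $I$, and let $a,l,\alpha,\beta\ge0$ be integrable. Suppose that
\[
\psi(t)^2\le\psi(0)^2+2\int_0^t\Bigl(a\psi^2+\alpha\psi+\beta+l\,\psi\int_0^s\psi\Bigr)ds\qquad\text{for all }t\in I.
\]
Then, with $E(s,t):=\exp\int_s^t(a(\tau)+\tau l(\tau))\,d\tau$,
\[
\psi(t)\le\Bigl(E(0,t)^2\psi(0)^2+2\int_0^tE(s,t)^2\beta(s)\,ds\Bigr)^{1/2}+\int_0^tE(s,t)\alpha(s)\,ds.
\]
\end{lemma}

\begin{proof}
Let $W$ be the right-hand side of the hypothesis plus some $\varepsilon>0$. Since $W$ is nondecreasing and $\psi^2\le W$, we have $\dot W\le2(a+tl)W+2\alpha\sqrt W+2\beta$. Put $Z:=W/E(0,\cdot)^2$, $\tilde\alpha:=\alpha/E(0,\cdot)$ and $\tilde\beta:=\beta/E(0,\cdot)^2$. Then $Z\le Y$, where
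\[
X(t):=\varepsilon+\psi(0)^2+2\int_0^t\tilde\beta,\qquad Y(t):=X(t)+2\int_0^t\tilde\alpha\sqrt Z.
\]
Hence $(\sqrt Y)'=(\tilde\beta+\tilde\alpha\sqrt Z)/\sqrt Y\le(\sqrt X)'+\tilde\alpha$. Integrate, multiply by $E(0,t)$ and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{The Jumps of a One-Sided Lipschitz Map}
In this subsection, $G\colon U\tto\H$ is OSL with constant $L$ and has nonempty closed convex values contained in $M\B$.

\begin{lemma}\label{piecewise}
Let $U$ be open and let $\Psi$ be a $C^1$ diffeomorphism of $U$ onto an open subset of $\H$. Assume that $D\Psi$ is $\Lambda$-Lipschitz and that $\|D\Psi(\cdot)\|,\|D\Psi(\cdot)^{-1}\|\le\Lambda$. Let $Z$ be a finite union of affine hyperplanes with normals in a direction set $\A\subset\H$, and assume that $G$ is locally $\ell_0$-Lipschitz on $U\setminus\Psi^{-1}(Z)$. If $[\Psi(x),\Psi(z)]\subset\Psi(U)$ and $u:=\Psi(z)-\Psi(x)$, then
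\[
G(z)\subset G(x)-D\Psi(x)^*K_\A(u)+\kappa(\ell_0+M)\|u\|\B,
\]
where $\kappa$ depends only on $\Lambda$.
\end{lemma}

\begin{proof}
Let $\xi$ be a unit vector and $\omega:=D\Psi(x)\xi$. The support function of the right-hand side is infinite at $\xi$ unless
\begin{equation}\label{polar}
\ip{a}{\omega}\ge0\qquad\text{for all }a\in\A\text{ with }\ip{a}{u}\ge0.
\end{equation}
So assume \eqref{polar}. For $p\in U$, set $\xi_p:=D\Psi(p)^{-1}\omega$ and $\varphi(\Psi(p)):=\sigma(G(p),\xi_p)$. With constants depending only on $\Lambda$, the function $\varphi$ is locally $\kappa(\ell_0+M)$-Lipschitz off $Z$, and
\[
\varphi(\Psi(x))=\sigma(G(x),\xi),\qquad|\varphi(\Psi(z))-\sigma(G(z),\xi)|\le\kappa M\|u\|.
\]
It therefore suffices to prove that $\varphi(\Psi(z))-\varphi(\Psi(x))\le\kappa(\ell_0+M)\|u\|$.

Call a vector $d$ \emph{admissible} if $\ip{a}{d}\ne0$ for all $a\in\A$, and $\ip{a}{\omega}\ge0$ whenever $\ip{a}{d}>0$. We claim that, for admissible $d$ and every $q=\Psi(p)$,
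\begin{equation}\label{nojump}
\limsup_{s\downarrow0}\varphi(q+sd)\le\varphi(q)\le\liminf_{s\downarrow0}\varphi(q-sd).
\end{equation}
Fix $\tau>0$ and let $\xi':=D\Psi(p)^{-1}(\omega+\tau d)$, so that $\Psi(p+s\xi')=q+s(\omega+\tau d)+o(s)$. For small $s>0$, this point and $q+sd$ lie strictly on the same side of each hyperplane of $Z$. The segment joining them avoids $Z$ and has length $O(s)$. By \eqref{oslsupp},
\[
\varphi(q+sd)\le\sigma(G(p+s\xi'),\xi')+M\|\xi'-\xi_p\|+O(s)\le\varphi(q)+2M\|\xi'-\xi_p\|+O(s).
\]
Letting $s\downarrow0$ and then $\tau\downarrow0$ gives the first inequality in \eqref{nojump}. The second follows in the same way from the points $p-s\xi'$.

A segment with admissible direction meets $Z$ in finitely many points. By \eqref{nojump}, the increment of $\varphi$ along it is at most $\kappa(\ell_0+M)$ times its length. Choose $w$ orthogonal to no element of $\A$. By \eqref{polar}, both vectors $u/2\pm\varepsilon w$ are admissible for small $\varepsilon>0$. Join $\Psi(x)$ to $\Psi(z)$ by two segments with these increments, and let $\varepsilon\downarrow0$.
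\end{proof}

In the next lemma, the dependence on one scalar variable is restricted only by the OSL condition.

\begin{lemma}\label{leaves}
Let $U=(r+1)\B$ and $\|n\|=1$. Assume that $\Haus(G(x),G(z))\le\ell_0\|z-x\|$ whenever $\ip{z-x}{n}=0$, and set $\ell:=4(L+\ell_0+2M)$. Then, for all $x,z\in r\B$ and $f\in G(z)$, there are $v\in G(x)$ and $\theta\in K_{\{\pm n\}}(z-x)$ such that
\[
\|f-v+\theta\|\le\ell\|z-x\|+\sqrt{\ell\ip{\theta}{z-x}}.
\]
\end{lemma}

\begin{proof}
Let $u:=\ip{z-x}{n}$. If $u=0$ or $\ell=0$, take $\theta=0$. Otherwise we may assume $u>0$. We must show that $G(z)\subset G(x)+Y$, where
\[
Y:=\bigl\{-\tau n+w\colon\tau\ge0,\ \|w\|\le\ell\|z-x\|+\sqrt{\ell\tau u}\bigr\}
\]
is closed and convex. Let $\|\xi\|=1$. If $\ip{\xi}{n}\le0$, then $\sigma(Y,\xi)=+\infty$. Otherwise $\sigma(Y,\xi)=\ell\|z-x\|+\ell s/4$, with $s:=u/\ip{\xi}{n}$. If $s>1$, then $\sigma(G(z),\xi)-\sigma(G(x),\xi)\le2Ms$. If $s\le1$, then $x+s\xi\in U$ and $x+s\xi-z$ is orthogonal to $n$. In that case \eqref{oslsupp} gives
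\[
\sigma(G(z),\xi)\le\sigma(G(x+s\xi),\xi)+\ell_0(\|z-x\|+s)\le\sigma(G(x),\xi)+\ell_0\|z-x\|+(L+\ell_0)s.
\]
In all cases $\sigma(G(z),\xi)\le\sigma(G(x),\xi)+\sigma(Y,\xi)$.
\end{proof}

\section{Technical Assumptions}\label{sec:hyp}
The following five conditions are those of \cite[Theorem~6.1]{JNV}. We call them the \emph{standing assumptions}.
\begin{enumerate}[leftmargin=4.5em]
\item[\Hf] The maps $f_1(\cdot,x)$ and $f_2(\cdot,\cdot,x)$ are measurable on $I$ and on $\{0\le s\le t\le T\}$, respectively. For each $r>0$ there are integrable $l^1_r,l^2_r$ such that, for a.e. $t$ and all $s\le t$, the maps $f_1(t,\cdot)$ and $f_2(t,s,\cdot)$ are Lipschitz on $r\B$ with constants $l^1_r(t)$ and $l^2_r(t)$. Moreover, $\|f_1(t,x)\|\le a_1(t)(1+\|x\|)$ and $\|f_2(t,s,x)\|\le a_2(t,s)(1+\|x\|)$ with $a_1,a_2$ integrable.
\item[\HF] The map $F$ has nonempty closed convex values, and $t\tto\gph F(t,\cdot)$ is measurable. For a.e. $t$, the set $\gph F(t,\cdot)$ is closed in $\H\times\H_w$ and $F(t,x)\subset(c(t)\|x\|+m(t))\B$ for all $x$, with $c,m\ge0$ integrable.
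\item[\Hosl] For each $r>0$ there is an integrable $L_F^r\ge0$ such that $F(t,\cdot)$ is OSL on $r\B$ with constant $L_F^r(t)$ for a.e. $t$.
\item[\HC] The sets $C(t)$ are nonempty, closed and $\rho$-prox-regular, and $\Haus(C(t),C(s))\le L_C|t-s|$.
\item[\Hcomp] Either all sets $C(t)\cap r\B$ are compact, or for each $r>0$ there is an integrable $k_r$ such that $\chi(F(t,A))\le k_r(t)\chi(A)$ for a.e. $t$ and all $A\subset r\B$. Here $\chi$ is the Hausdorff or the Kuratowski measure of noncompactness.
\end{enumerate}

\begin{definition}\label{chart}
A \emph{switching chart} consists of an interval $J\subset I$, an open convex set $U\subset\H$, a map $\Phi\colon J\times U\to\R^p$ and direction sets $\A_F,\A_C\subset\R^p$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The map $\Phi$ and its derivative $D\Phi$ in $x$ are Lipschitz on $J\times U$. For some $\mu>0$, one has $\|D\Phi(t,x)^*\theta\|\ge\mu|\theta|$ for all $t,x,\theta$.
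\item There is an integrable $\ell\ge0$ such that the following holds for a.e. $t\in J$. Given $x,z\in U$ and $f\in F(t,z)$, and setting $u:=\Phi(t,z)-\Phi(t,x)$, there are $v\in F(t,x)$ and $\theta$ with
\begin{equation}\label{sw}
\theta\in K_{\A_F}(u),\qquad\|f-v+D\Phi(t,x)^*\theta\|\le\ell(t)\|z-x\|+\sqrt{\ell(t)\ip{\theta}{u}}.
\end{equation}
\item For a.e. $t\in J$ and all $x,z\in C(t)\cap U$,
\[
N_{C(t)}(x)\subset D\Phi(t,x)^*K_{\A_C}\bigl(\Phi(t,x)-\Phi(t,z)\bigr).
\]
\end{enumerate}
The chart is \emph{transversal} if $\operatorname{span}\A_F\cap\operatorname{span}\A_C=\{0\}$.
\end{definition}

We give $I\times\H$ the distance $|t-t'|+\|x-x'\|$. The additional assumption is the following.
\begin{enumerate}[leftmargin=4.5em]
\item[\Hsw] For each $r>0$ there are finitely many switching charts and $\varepsilon_0>0$ such that every subset of $I\times r\B$ of diameter at most $\varepsilon_0$ lies in the domain $J\times U$ of one of them.
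\end{enumerate}
In finite dimension it suffices, by compactness, that every point have a neighbourhood carrying a chart.

\begin{proposition}\label{cases}
Under the standing assumptions, \Hsw\ holds in each case below. In \textnormal{(i)--(iii)}, the sets $C(t)$ are polyhedra with normals in a fixed direction set $\A_C$. The conditions on $F(t,\cdot)$ are required for a.e. $t$ on every ball, with an integrable $\ell_0\ge0$ that may depend on the ball.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $F(t,\cdot)$ is locally $\ell_0(t)$-Lipschitz off finitely many hyperplanes with normals in a fixed direction set $\A_F$. Their number and positions may depend on $t$.
\item $F(t,\cdot)$ is $\ell_0(t)$-Lipschitz on each hyperplane orthogonal to a fixed unit vector $n$.
\item $\H=\R^n$ and $F$ is strengthened OSL: for all $x,z$ and $f\in F(t,z)$, there is $v\in F(t,x)$ with $(f_i-v_i)\operatorname{sign}(z_i-x_i)\le\ell_0(t)\|z-x\|$ whenever $z_i\neq x_i$.
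\item $\H=\R^n$, and every $(t_0,x_0)$ has a neighbourhood $J\times U'$ with the following structure. There is a Lipschitz map $\Psi\colon J\times U'\to\R^n$ with $D\Psi$ Lipschitz and $D\Psi(t_0,x_0)$ invertible. In $U'$, the set $C(t)$ is the preimage under $\Psi(t,\cdot)$ of a polyhedron, and $F(t,\cdot)$ is locally $\ell_0(t)$-Lipschitz off the preimage of finitely many hyperplanes. The normals belong to direction sets $\A_C$ and $\A_F$, respectively, which do not depend on $t\in J$.
\item $\H=\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i)--(iii), take $J=I$ and let $U$ be a large open ball. Put $\A_F=\{\pm n\}$ in (ii) and $\A_F=\{\pm e_1,\dots,\pm e_n\}$ in (iii). Let $\Phi$ be the orthogonal projection onto a finite-dimensional subspace containing $\A_F\cup\A_C$. Definition~\ref{chart}(iii) is then \eqref{poly}. Condition \eqref{sw} follows from Lemma~\ref{piecewise}, with $\Psi=\mathrm{Id}$, in case (i), and from Lemma~\ref{leaves} in case (ii). In case (iii), set $\theta_i:=v_i-f_i$ if $(v_i-f_i)(z_i-x_i)\ge0$, and $\theta_i:=0$ otherwise. Then $|f_i-v_i+\theta_i|\le\ell_0(t)\|z-x\|$ for every $i$.

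In (iv), shrink $J$ and replace $U'$ by a small ball centred at $x_0$. By the inverse function theorem, each $\Psi(t,\cdot)$ then satisfies the hypotheses of Lemma~\ref{piecewise} on $U'$ with a common $\Lambda$. Its image contains a ball of fixed radius about $\Psi(t,x_0)$, and this ball contains $\Psi(t,U)$ for a smaller ball $U$. Take $\Phi=\Psi$ on $J\times U$. Lemma~\ref{piecewise} gives \eqref{sw}. Normal cones are transported by $D\Psi^*$, so \eqref{poly} gives Definition~\ref{chart}(iii).

In (v), take $\Phi=\mathrm{Id}$ and $\A_F=\A_C=\{\pm1\}$ on bounded intervals $U$ of length less than $2\rho$. Lemma~\ref{leaves} applies with $\ell_0=0$. By \eqref{prox}, $\zeta(z-x)\le0$ for $x,z\in C(t)\cap U$ and $\zeta\in N_{C(t)}(x)$.
\end{proof}

\begin{remark}\label{licq}
Let $\H=\R^n$. Suppose that the switching surfaces and the inequalities defining $C(t)$ are given by finitely many functions $\phi_i(t,x)$, with $\phi_i$ and $\nabla_x\phi_i$ locally Lipschitz. If the gradients of the functions vanishing at any given point are linearly independent, these functions can be completed to local coordinates. So, for a map $F$ that is locally $\ell_0(t)$-Lipschitz off the switching surfaces, case (iv) applies. The charts are transversal when no $\phi_i$ serves for both $F$ and $C$. For time-independent $C^\infty$ functions, Sard's theorem gives the independence for the levels $\phi_i=\beta_i$ for almost every $(\beta_i)$.
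\end{remark}

\section{A Priori Bounds and Existence}\label{sec:known}
Given $r_0\ge0$, $g\in L^1(I;\R_+)$ and $h\in L^\infty(I;\H)$, let $\gamma(t):=a_1(t)+\int_0^ta_2(t,s)\,ds$. Define $R$ and $\lambda$ by
\[
R(0)=r_0,\qquad\lambda:=\dot R=L_C+2(c+\gamma)R+2(\gamma+m+c\|h\|+g).
\]
Both functions increase with $r_0$, $g$ and $\|h(\cdot)\|$. We use two known results.

\begin{proposition}\label{known}
Assume \Hf, \HF\ and \HC.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \textnormal{\cite[Proposition~5.1 and Step~5 of its proof]{JNV}} Every solution $y$ of \eqref{Pp} with $\|y(0)\|\le r_0$ satisfies $y(t)\in C(t)$ and $\|y(t)\|\le R(t)$ on $I$, and $\|\dot y\|\le\lambda$ a.e. There are measurable selections $\zeta_y(t)\in N_{C(t)}(y(t))$ and $f(t)\in F(t,y(t)+h(t))$ such that, a.e., $\|\zeta_y\|\le\lambda$ and
\[
\Bigl\|\dot y(t)+\zeta_y(t)-f_1(t,y(t))-\int_0^tf_2(t,s,y(s))\,ds-f(t)\Bigr\|\le g(t).
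\]
\item \textnormal{\cite[Theorem~7]{JNVex}} If \Hcomp\ also holds, then \eqref{P} has a solution issued from any $x_0\in C(0)$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{sub}
Assume \Hf, \HF, \HC\ and \Hcomp. Let $S(t,x)\subset F(t,x)$ be such that, for a.e. $t$, the map $S(t,\cdot)$ has nonempty convex values and a sequentially closed graph in $\H\times\H_w$. Assume that $\gph S$ is the projection of a Lebesgue--Borel measurable subset of $I\times\H\times\H\times\R^p$, for some $p$. Then for each $x_0\in C(0)\cap r_0\B$ there is a solution $x$ of \eqref{P} with $x(0)=x_0$ and
\begin{equation}\label{xdec}
\dot x(t)=-\zeta_x(t)+f_1(t,x(t))+\int_0^tf_2(t,s,x(s))\,ds+v(t)\qquad\text{a.e.},
\end{equation}
where $v(t)\in S(t,x(t))$ and $\zeta_x(t)\in N_{C(t)}(x(t))$. Moreover, $\|x\|\le R$ and $\|\dot x\|,\|\zeta_x\|\le\lambda$.
\end{lemma}

\begin{proof}
Put $S=F$ on the exceptional null set of times. The map $S(t,\cdot)$ is bounded on bounded sets, and the weak topology is metrizable on bounded sets. So its graph is closed in $\H\times\H_w$. The measurable projection theorem \cite[Theorem~III.23]{CV} shows that $t\tto\gph S(t,\cdot)$ is measurable. The growth and compactness conditions pass from $F$ to $S$. Apply Proposition~\ref{known} to $S$, with $h\equiv0$ and $g\equiv0$.
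\end{proof}

\section{Filippov's Theorem with Velocity Estimates}\label{sec:main}

\begin{theorem}\label{main}
Let the standing assumptions hold. Let $g\in L^1(I;\R_+)$ and $h\in L^\infty(I;\H)$, let $y$ be a solution of \eqref{Pp}, and let $x_0\in C(0)$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Let $r_0\ge\max\{\|x_0\|,\|y(0)\|\}$. Set $\overline R:=R(T)+\|h\|_\infty$, $L:=L_F^{\overline R}$, $M:=c\overline R+m$ and
\[
E(s,t):=\exp\int_s^t\Bigl(L(\tau)+l^1_{\overline R}(\tau)+\frac{\lambda(\tau)}{\rho}+\tau\,l^2_{\overline R}(\tau)\Bigr)d\tau.
\]
There is a solution $x$ of \eqref{P} with $x(0)=x_0$ such that, for all $t\in I$,
\begin{equation}\label{state}
\begin{aligned}
\|x(t)-y(t)\|\le{}&\Bigl(E(0,t)^2\|x_0-y(0)\|^2+2\int_0^tE(s,t)^2\bigl(2M+L\|h\|\bigr)\|h\|\,ds\Bigr)^{1/2}\\
&+\int_0^tE(s,t)\bigl(g+2L\|h\|\bigr)ds.
\end{aligned}
\end{equation}
\item Assume in addition \Hsw. Suppose either that $h\equiv0$, or that $h$ has bounded variation and the charts in \Hsw\ are transversal. Then there is a solution $x$ of \eqref{P} with $x(0)=x_0$ such that
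\begin{equation}\label{velocity}
\|x-y\|_{W^{1,1}}\le\kappa\bigl(\|x_0-y(0)\|+\|g\|_{L^1}+\|h\|_{BV}\bigr).
\end{equation}
The constant $\kappa$ depends only on $T$, on the constants, moduli and direction sets in the assumptions, and on an upper bound $r$ for $\|x_0\|$, $\|y(0)\|$, $\|g\|_{L^1}$ and $\|h\|_\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $h\equiv0$, \eqref{state} is the estimate of \cite[Theorem~6.1(b)]{JNV}. For $h\not\equiv0$, the function $g$ appears under the square root in \cite[Theorem~6.1(a)]{JNV}, and outside it in \eqref{state}. The solutions given by (a) and (b) need not be the same.
\end{remark}

\begin{proof}
Let $\zeta_y$ and $f$ be given by Proposition~\ref{known}(i), and put $z:=y+h$.

\medskip\noindent\textbf{Proof of (a).} We use the submap of \cite{JNV}. Let $\hat x$ be the projection of $x$ onto $\overline R\B$. This projection is nonexpansive and does not increase norms, so $(t,x)\tto F(t,\hat x)$ satisfies \HF, and \Hcomp\ is preserved. Define
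\[
S(t,x):=\bigl\{v\in F(t,\hat x)\colon\ip{z(t)-\hat x}{f(t)-v}\le L(t)\|z(t)-\hat x\|^2\bigr\}.
\]
This set is convex, and it is nonempty by \Hosl. The inequality is jointly measurable, and it is stable under strong limits in $x$ and weak limits in $v$. Lemma~\ref{sub}, applied to the truncated map, gives $x$ satisfying \eqref{xdec}. Since $\|x\|\le\overline R$, we have $\hat x=x$, so $x$ solves \eqref{P}.

Let $e:=y-x$ and $\psi:=\|e\|$. Then, a.e.,
\[
\ip{e}{f-v}=\ip{z-x}{f-v}-\ip{h}{f-v}\le L(\psi+\|h\|)^2+2M\|h\|,
\]
and $\ip{e}{\zeta_x-\zeta_y}\le\lambda\psi^2/\rho$ by \eqref{prox}. Therefore
\[
\ip{e}{\dot e}\le\Bigl(L+l^1_{\overline R}+\frac\lambda\rho\Bigr)\psi^2+(g+2L\|h\|)\psi+(2M+L\|h\|)\|h\|+l^2_{\overline R}\,\psi\int_0^t\psi.
\]
Lemma~\ref{gronwall} yields \eqref{state}.

\medskip\noindent\textbf{Proof of (b).} Set $\Delta:=\|x_0-y(0)\|+\|g\|_{L^1}+\|h\|_{BV}$. The letter $\kappa$ denotes constants with the dependence described in the statement, and may change from line to line.

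\smallskip\noindent\emph{Step 1: localization.} Take $r_0=r$, and fix $R_*\ge R(T)+2$ depending only on $r$ and the data. Note that $\int_0^T\lambda\le R_*$. Take the charts and the number $\varepsilon_0$ given by \Hsw\ for the radius $R_*$. Let $\mu$ and $\ell$ be common to these charts, and let $\Lambda\ge\mu$ be a Lipschitz constant for all their maps $\Phi$ and $D\Phi$. Let $\delta$ be valid in Proposition~\ref{length} for all their direction sets $\A:=\A_F\cup\A_C$. Put
\[
\varepsilon:=\min\{1,\ \varepsilon_0/5,\ \delta/(8\Lambda^2)\}.
\]
Choose $0=t_0<\dots<t_N=T$ with $\int_{t_{j-1}}^{t_j}(1+\lambda)\le\varepsilon$ and $N\le1+(T+R_*)/\varepsilon$. The set $[t_{j-1},t_j]\times(y(t_{j-1})+2\varepsilon\B)$ is contained in $I\times R_*\B$ and has diameter at most $5\varepsilon$. So it lies in one chart, which we use for $t\in[t_{j-1},t_j[$. This chart contains every $(t,x)$ with $t\in[t_{j-1},t_j]$ and $\|x-y(t)\|\le\varepsilon$. Until the end of Step~4 we assume that $\Delta<\varepsilon$. In particular, $\sup\|h\|<\varepsilon$.

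\smallskip\noindent\emph{Step 2: construction of $x$.} If $\|x-y(t)\|\ge\varepsilon$, let $S(t,x):=F(t,x)$. Otherwise, let $S(t,x)$ be the set of $v\in F(t,x)$ for which \eqref{sw} holds for some $\theta$, with $z=z(t)$ and $f=f(t)$.

For a.e. $t$, these sets are nonempty by Definition~\ref{chart}. They are convex, because $K_{\A_F}(u)$ is convex and the square root is concave. The conditions on $(t,x,v,\theta)$ are jointly measurable.

To check closedness, let $x_k\to x$ and $v_k\rightharpoonup v$, with $v_k\in S(t,x_k)$. Then $v\in F(t,x)$, which is enough if $\|x-y(t)\|\ge\varepsilon$. Otherwise \eqref{sw} holds for large $k$ with some $\theta_k$. These vectors are bounded, since $\|D\Phi^*\theta_k\|\ge\mu|\theta_k|$ while the right-hand side of \eqref{sw} is $O(1+|\theta_k|^{1/2})$. A cluster point satisfies \eqref{sw} for $(x,v)$, because $K_{\A_F}$ has closed graph and the norm is weakly lower semicontinuous.

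Lemma~\ref{sub} now provides a solution $x$ of \eqref{P} satisfying \eqref{xdec}. Set
\[
e:=y-x,\qquad W(t):=\|e(0)\|+\int_0^t\|\dot e\|,\qquad\alpha:=1+\lambda+\ell+l^1_{R_*}+T\,l^2_{R_*}.
\]
Then $\|e(s)\|\le W(t)$ for $s\le t$, and $\|\alpha\|_{L^1}\le\kappa$. Let $t^*$ be the first time at which $\|e\|=\varepsilon$, with $t^*:=T$ if there is none.

\smallskip\noindent\emph{Step 3: the equation in a chart.} Fix $j$ with $t_{j-1}<t^*$, and work on $[t_{j-1},\min\{t_j,t^*\}]$. Define
\[
u(t):=\Phi(t,y(t))-\Phi(t,x(t))=Q(t)e(t),\qquad Q(t):=\int_0^1D\Phi(t,x(t)+se(t))\,ds.
\]
We have $\|Q\|\le\Lambda$ and $\|Q(t)-Q(t')\|\le\Lambda\bigl|\int_{t'}^t(1+\lambda)\bigr|$. Hence $u$ is absolutely continuous, and
\begin{equation}\label{udot}
|\dot u-Q\dot e|\le\Lambda(1+\lambda)\|e\|\qquad\text{a.e.}
\end{equation}

If $h\equiv0$, let $w:=0$. Otherwise, transversality gives a linear map $\Pi$ of $\R^p$ with $\Pi^*a=a$ on $\A_F$ and $\Pi^*a=0$ on $\A_C$. We then let
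\[
w(t):=\Pi\bigl(\Phi(t,z(t))-\Phi(t,y(t))\bigr)=\Pi\Bigl(\int_0^1D\Phi(t,y(t)+sh(t))\,ds\Bigr)h(t).
\]
The last integral has norm at most $\Lambda$ and variation at most $\Lambda(\varepsilon+\var(h))$. Since $\sup\|h\|\le1$,
\begin{equation}\label{wbv}
\sup|w|+\var(w)\le\kappa\|h\|_{BV}.
\end{equation}
In both cases,
\begin{equation}\label{match}
\ip{a}{u+w}=\ip{a}{\Phi(t,z)-\Phi(t,x)}\quad(a\in\A_F),\qquad\ip{a}{u+w}=\ip{a}{u}\quad(a\in\A_C).
\end{equation}

Let $B(t):=D\Phi(t,x(t))$. For a.e. $t$, let $\theta_F$ be a vector associated with $v(t)$ in \eqref{sw}. By Definition~\ref{chart}(iii),
\[
\zeta_y=D\Phi(t,y)^*\theta_y,\qquad\zeta_x=-B^*\theta_x,\qquad\text{with }\theta_x,\theta_y\in K_{\A_C}(u)\text{ and }|\theta_y|\le\lambda/\mu.
\]
By \eqref{match}, the vectors $\theta_F$, $\theta_x$, $\theta_y$ belong to $K_\A(u+w)$, and so does their sum $\theta$. Each has a nonnegative inner product with $u+w$. Thus
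\[
\ip{\theta_F}{\Phi(t,z)-\Phi(t,x)}=\ip{\theta_F}{u+w}\le\ip{\theta}{u+w}\le|\theta|\,|u+w|.
\]
So \eqref{sw} and Young's inequality give
\[
\|f-v+B^*\theta_F\|\le\ell\|e+h\|+\frac{\delta}{2\Lambda}|\theta|+\frac{\Lambda\ell}{2\delta}|u+w|.
\]
We also have $\|\zeta_y-B^*\theta_y\|\le\Lambda\lambda\|e\|/\mu$ and
\[
\|\dot e+\zeta_y-\zeta_x-(f-v)\|\le g+(l^1_{R_*}+T\,l^2_{R_*})W.
\]
Adding these three bounds, we obtain
\begin{equation}\label{edot}
\|\dot e+B^*\theta\|\le\frac{\delta}{2\Lambda}|\theta|+g+\kappa\alpha(W+\Delta).
\end{equation}

Finally, let $A:=D\Phi(t_{j-1},y(t_{j-1}))$ and $\Gamma:=AA^*$. The eigenvalues of $\Gamma$ lie in $[\mu^2,\Lambda^2]$. Both $Q(t)$ and $B(t)$ are within $2\Lambda\varepsilon$ of $A$, so $\|QB^*-\Gamma\|\le4\Lambda^2\varepsilon\le\delta/2$. Together with \eqref{udot} and \eqref{edot}, this gives
\[
|\dot u+\Gamma\theta|\le\delta|\theta|+b,\qquad b:=\kappa\bigl(g+\alpha(W+\Delta)\bigr).
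\]

\smallskip\noindent\emph{Step 4: the estimate up to $t^*$.} We can now apply Proposition~\ref{length} on $[t_{j-1},t]$, for any $t\le\min\{t_j,t^*\}$. Its pointwise bound and \eqref{edot} give $\|\dot e\|\le\kappa(|\dot u|+b)$. By \eqref{eq:length} and \eqref{wbv},
\[
W(t)\le\kappa\Bigl(W(t_{j-1})+\Delta+\int_{t_{j-1}}^t\alpha W\,ds\Bigr).
\]
The classical Gr\"onwall inequality yields $W(t)\le\kappa(W(t_{j-1})+\Delta)$. Since $W(0)\le\Delta$, at most $N$ iterations give
\[
W(t^*)\le\kappa_*\Delta,
\]
where $\kappa_*\ge1$ has the required dependence.

\smallskip\noindent\emph{Step 5: conclusion.} If $\Delta<\varepsilon/\kappa_*$, then $\|e(t^*)\|<\varepsilon$. Hence $t^*=T$, and \eqref{velocity} holds. If $\Delta\ge\varepsilon/\kappa_*$, take any solution $x$ issued from $x_0$. By Proposition~\ref{known}, $\|x-y\|_{W^{1,1}}\le2R_*\le(2R_*\kappa_*/\varepsilon)\Delta$.
\end{proof}

\section{Sharpness}\label{sec:sharp}
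In this section $f_1=f_2=0$ and $g=0$, and $C(t)=\H$ unless stated otherwise. All the systems below satisfy the standing assumptions. We begin with part (a).

\begin{example}[Equality in \eqref{state}]\label{equality}
Let $\H=\R^2$ and $\varrho_0>0$, and let $\beta\colon I\to[0,\varrho_0]$ be measurable. Put
\[
\varrho(t):=\Bigl(\varrho_0^2+4\int_0^t\beta\Bigr)^{1/2},\qquad\varphi(t):=\int_0^t\frac{2}{\varrho}\sqrt{1-\frac{\beta^2}{\varrho^2}}\,ds,\qquad e:=\varrho\,(\cos\varphi,\sin\varphi).
\]
Then $n:=\dot e/2$ is a unit vector and $\ip{e}{n}=\beta$. Let $x:=-e/2$, $y:=e/2$, $h:=-\beta n$ and
\[
F(t,z):=-\Sign\bigl(\ip{z-x(t)}{n(t)}\bigr)\,n(t).
\]
Since $-F(t,\cdot)$ is monotone, $x$ is the only solution of \eqref{P} issued from $x(0)$. Since $\ip{y+h-x}{n}=0$, the arc $y$ solves \eqref{Pp}. Here $L=0$, $M=1$ and $E=1$, and both sides of \eqref{state} equal $\varrho(t)$.
\end{example}

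We turn to part (b). Let $\Sigma=-\Sigma$ be a set of unit vectors, and consider
\begin{equation}\label{relay}
\dot x\in-\Sign\bigl(\ip{x}{n(t)}\bigr)\,n(t),\qquad n\colon I\to\Sigma\ \text{ piecewise constant}.
\end{equation}
By monotonicity, the only solution issued from $0$ is $x\equiv0$. If $\Sigma$ is finite, then \eqref{velocity} holds with a constant independent of $n(\cdot)$, by Proposition~\ref{cases}(i). Otherwise there is no uniform modulus of continuity at all.

\begin{proposition}\label{infinite}
If $\Sigma$ is infinite, then for every $\varepsilon>0$ some system \eqref{relay} has a solution $y$ with $\|y(0)\|\le\varepsilon$ and $\|\dot y\|_{L^1}=T$.
\end{proposition}

\begin{proof}
Consider finite chains $y_j=y_{j-1}-s_jn_j$, where $n_j\in\Sigma$ and $s_j=\ip{y_{j-1}}{n_j}$. The polygon through the points $y_j$, run at unit speed, solves a system \eqref{relay} and has length $\sum|s_j|$. By scaling, it suffices to make $\sum|s_j|/\|y_0\|$ arbitrarily large. Take distinct elements of $\Sigma$ converging weakly to some $n$, and let $\beta:=\|n\|^2$.

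If $\beta=1$, the convergence is strong, so $\Sigma$ contains pairs at arbitrarily small angles $\alpha>0$. Start from a unit vector in the plane of such a pair, orthogonal to the first element. Use the two elements alternately, beginning with the second. Then $|s_j|=\sin\alpha\cos^{j-1}\alpha$, and the full series has sum $\cot(\alpha/2)$.

If $\beta<1$, fix an even $N$. We can choose $n_1,\dots,n_N\in\Sigma$ with all $\ip{n_i}{n_j}$, $i\ne j$, as close to $\beta$ as we wish. Let $y_0:=\sum_j(-1)^jn_j$. The numbers $\|y_0\|$ and $s_j$ depend continuously on these inner products. When all of them equal $\beta$,
\[
\|y_0\|^2=N(1-\beta),\qquad s_j=(-1)^j(1-\beta)-\beta\sum_{i<j}s_i.
\]
Then $|s_j|+|s_{j+1}|\ge|s_{j+1}-(1-\beta)s_j|=2(1-\beta)$. So $\sum|s_j|/\|y_0\|\ge\sqrt{N(1-\beta)}$, and $N$ is arbitrary.
\end{proof}

For two curved surfaces, the condition of Proposition~\ref{cases}(iv) is exact.

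\begin{proposition}\label{two}
For $i=1,2$, let $M_i=\{\phi_i=0\}\subset\R^n$, where $\nabla\phi_i$ is Lipschitz on $\R^n$ and does not vanish on $M_i$. The following are equivalent.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every $F$ that satisfies the standing assumptions and is locally Lipschitz off $M_1\cup M_2$ with a common integrable modulus, the conclusion of Theorem~\ref{main}\textnormal{(b)} holds for $h\equiv0$, with a constant depending on $F$ and $r$.
\item At each point of $M_1\cap M_2$, either the two normals are linearly independent or the surfaces coincide in a neighbourhood.
\end{enumerate}
\end{proposition}

\begin{proof}
If (ii) holds, then near each point $M_1\cup M_2$ is described by at most two functions with independent gradients. So (i) follows from Remark~\ref{licq} and Theorem~\ref{main}.

Suppose that (ii) fails at $0$. After rescaling and relabelling, $\nabla\phi_1(0)=\nabla\phi_2(0)=\nu$ with $\|\nu\|=1$, and there are points $p\in M_1\setminus M_2$ arbitrarily close to $0$. Let $\Lambda$ be a Lipschitz constant of the gradients. Define
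\[
F_i(x):=-\Sign(\phi_i(x))\nabla\phi_i(x),\qquad F(x):=\operatorname{conv}\bigl(F_1(x)\cup F_2(x)\bigr).
\]
By Taylor's formula and the monotonicity of $\Sign$, we have $\ip{z-x}{f-v}\le\Lambda\|z-x\|^2$ for all $f\in F_i(z)$ and $v\in F_i(x)$. Using the same convex weights at $x$ and $z$ shows that $F$ is OSL. It has closed graph and linear growth, and it is locally $\Lambda$-Lipschitz off the surfaces.

If $q\in M_1\cap M_2$, then $0\in F_1(q)\cap F_2(q)$. Hence $\ip{z-q}{f}\le\Lambda\|z-q\|^2$ for \emph{all} $f\in F(z)$. So the only solution issued from $q$ is constant, and every solution issued from $p$ satisfies $\|y(t)\|\le e^{\Lambda T}\|p\|$.

Starting from $p$, follow $F_2$ until $M_2$ is reached, then $F_1$ until $M_1$ is reached, and so on. This defines a solution $y$ up to a time $\tau>0$ such that either $\tau=T$ or $y(\tau)\in M_1\cap M_2$. The second case includes accumulation of the switching times. Keep $y$ constant after $\tau$. On $[0,\tau]$, the velocity is within $\beta:=\Lambda e^{\Lambda T}\|p\|$ of $\pm\nu$. For small $p$ we have $\beta\le1/2$, so $\|\dot y\|_{L^1}\ge\tau/2$.

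If $\tau=T$, then \eqref{velocity} with $x_0=0$ gives $T/2\le\kappa\|p\|$. If $\tau<T$, let $q:=y(\tau)$. Since $\phi_1(p)=\phi_1(q)$, we have $|\ip{\nu}{p-q}|\le\beta\|p-q\|$. The component of $p-q$ orthogonal to $\nu$ has norm at most $\beta\tau$. Hence $\|p-q\|\le2\beta\tau$, and \eqref{velocity} with $x_0=q$ gives $1\le4\kappa\beta$. Both conclusions are false for small $p$.
\end{proof}

\begin{example}[Failure of strong convergence]\label{parabolas}
In the last proof, take $\phi_{1,2}(x)=x_1\pm x_2^2$ in $\R^2$. The constructed solution satisfies $\dot y_2=-2y_2$, so $\tau=T$. Thus $y\to0$ uniformly as $p\to0$, while $\|\dot y\|_{L^1}\ge T$. The standing assumptions alone therefore imply no velocity estimate, even for one autonomous planar system.
\end{example}

\begin{example}[The norms and the transversality condition]
Let $\H=\R$ and $x_0=0$. In each case, $x\equiv0$ is the only solution issued from $x_0$.
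\begin{enumerate}[label=(\roman*)]
\item Let $F=-\Sign$, $h\equiv0$ and $y(0)=\varepsilon\le T$. Then $\|\dot y\|_{L^p}=\varepsilon^{1/p}$. So $W^{1,1}$ cannot be replaced by $W^{1,p}$ with $p>1$ in \eqref{velocity}.
\item Let $F=-\Sign$, and let $h$ be $1$-Lipschitz with $h(0)=0$. Then $y=-h$ solves \eqref{Pp}, and $\|\dot y\|_{L^1}=\var(h)$. So $\|h\|_{BV}$ cannot be replaced by $\|h\|_\infty$.
\item Let $C(t)=[0,+\infty[$, $F(x)=[-2,0]-\Sign(x)$ and $h\equiv-\varepsilon$. Every $1$-Lipschitz arc with values in $[0,\varepsilon]$ solves \eqref{Pp}. Thus $y(0)=0$ and $\|\dot y\|_{L^1}=T$ are possible with $\|h\|_{BV}=\varepsilon$. Here \Hsw\ holds, so transversality cannot be omitted.
\end{enumerate}
\end{example}

\section{Applications}\label{sec:app}
\subsection{Optimal Control with Velocity-Dependent Costs}
For $\mathcal K\subset C(0)$, let $\mathcal S(\mathcal K)\subset W^{1,1}$ be the set of solutions of \eqref{P} issued from $\mathcal K$. Let $\mathcal J$ be Lipschitz on bounded subsets of $W^{1,1}$. An example is a Bolza functional with Lipschitz endpoint and running costs.

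\begin{corollary}\label{control}
Let the standing assumptions and \Hsw\ hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For each $r>0$ there is $\kappa$ such that, for all nonempty $\mathcal K_1,\mathcal K_2\subset C(0)\cap r\B$,
\[
\Haus_{W^{1,1}}\bigl(\mathcal S(\mathcal K_1),\mathcal S(\mathcal K_2)\bigr)\le\kappa\Haus(\mathcal K_1,\mathcal K_2).
\]
\item The value function $x_0\mapsto\inf\{\mathcal J(x)\colon x\in\mathcal S(\{x_0\})\}$ is Lipschitz on bounded subsets of $C(0)$.
\item Let $\bar x$ be a $W^{1,1}$-local minimizer of $\mathcal J$ on $\mathcal S(\{x_0\})$. There are $\varepsilon,\kappa>0$ such that
\[
\mathcal J(\bar x)\le\mathcal J(y)+\kappa\|g\|_{L^1}
\]
whenever $y$ solves \eqref{Pp} with $h\equiv0$, $y(0)=x_0$ and $\|y-\bar x\|_{W^{1,1}}\le\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assertion (i) is \eqref{velocity} with $g\equiv0$ and $h\equiv0$. It implies (ii), because the solution sets involved are bounded in $W^{1,1}$.

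For (iii) we follow Clarke's exact penalization argument \cite{Clarke}. Suppose that $\bar x$ is minimal within distance $2\varepsilon$, and let $k$ be a Lipschitz constant of $\mathcal J$ on that ball. Let $\kappa_0$ be the constant in \eqref{velocity} for $\|g\|_{L^1}\le1$. If $\|g\|_{L^1}\le\min\{1,\varepsilon/\kappa_0\}$, the solution $x$ given by the theorem is a competitor. Then $\mathcal J(\bar x)\le\mathcal J(x)\le\mathcal J(y)+k\kappa_0\|g\|_{L^1}$. Otherwise $\mathcal J(\bar x)-\mathcal J(y)\le k\varepsilon\le k\max\{\varepsilon,\kappa_0\}\|g\|_{L^1}$.
\end{proof}

Without \Hsw, the value function may be discontinuous: take $\mathcal J(x)=-\|\dot x\|_{L^1}$ in Example~\ref{parabolas}.

\subsection{A Fishery with Finitely Many Patches}
Consider the fishery with memory of \cite[Section~7.2]{JNV} on $n$ patches of unit area. Then $\H=\R^n$ and $C(t)=b(t)+\R^n_+$, with $b$ Lipschitz. The perturbation is
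\[
F(t,x)=-[\underline k(t),\overline k(t)]\,x+B(t)U(t)-\Theta(\ip{x}{\mathbf 1})\,\mathbf 1,\qquad\mathbf 1=(1,\dots,1).
\]
Here $0\le\underline k\le\overline k$ are integrable fishing rates, and $B(t)U(t)$ is a measurable, integrably bounded family of compact convex sets. The harvesting rule $\Theta$ is a bounded maximal monotone graph on $\R$. The standing assumptions are verified as in \cite[Proposition~7.1]{JNV}.

The map $F(t,\cdot)$ is $\overline k(t)$-Lipschitz on each hyperplane orthogonal to $\mathbf 1$. By Proposition~\ref{cases}(ii), Corollary~\ref{control} and estimate \eqref{velocity} with $h\equiv0$ hold for every such rule $\Theta$.

Now let $\Theta$ be a step at a level $\sigma_0$, with $\sigma_0>\ip{b(t)}{\mathbf 1}$ for all $t\in I$. Near a point $(t_0,x_0)$ with $x_0\ne b(t_0)$, some constraint $i$ is nowhere active. So $\Phi=\mathrm{Id}$, $\A_F=\{\pm\mathbf 1\}$ and $\A_C=\{\pm e_j\colon j\ne i\}$ form a transversal chart. Near $(t_0,b(t_0))$, the map $F(t,\cdot)$ is Lipschitz and we may take $\A_F=\emptyset$. Hence \eqref{velocity} also holds for observation errors $h$ of bounded variation.

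The constants may depend on $n$. We claim no velocity estimate for the model in $L^2(\Omega)$, whose constraint has infinitely many independent normals. Theorem~\ref{main}(a) does apply to that model.

\section{Conclusions}
The OSL condition alone gives the state estimate \eqref{state} for Volterra sweeping processes, and no control of the velocities. When the jumps and the constraint normals are locally generated by finitely many directions, Filippov's linear estimate holds in $W^{1,1}$. Under transversality it extends to inner perturbations of bounded variation.

The geometric condition is exact for fixed sets of directions and for pairs of smooth switching surfaces. For three or more curved surfaces that cannot be flattened simultaneously, we do not know a necessary and sufficient condition.

\end{document}
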